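# Imposing Feature Rankings on Integrated Gradients by Algebraic Attacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A symmetry of the first layer of a neural network can change an integrated gradients explanation while preserving the output. We ask whether it can put the $n$ features in an order of the attacker's choosing. For every network, with attributions taken in a uniformly random orthonormal basis, the answer has a sharp threshold in the rank $r$ of the first layer. Almost every ranking can be imposed below
$$r=\frac{4}{3\pi^2}\ln^3 n,$$
and almost none above. We also find the threshold for attacks of prescribed norm, and the limiting probability that all $n!$ rankings can be imposed.

## 1. Introduction

Integrated gradients [1] is commonly read by sorting the features according to the absolute values of their attributions. An attacker who controls this order controls what the user concludes about the network.

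Simpson et al. [2, 3] attack explanations with symmetries of the first layer. Their criterion for success is that the explanation changes. We study which rankings it can be changed to.

If the first layer has rank $r$, an orbit of its symmetries has dimension $n-r$, and generically the attacker can prescribe $n-r$ attributions. One might therefore expect to control the ranking whenever $r$ is much smaller than $n$. In fact, control ends at polylogarithmic rank.

Write
$$\ell=\ln n,\qquad \Lambda=\frac{4}{3\pi^2}\ell^3,$$
and let $Z$ be a standard normal variable. We make three contributions, all for a uniformly random orthonormal basis.

1. The proportion of rankings that can be imposed drops from $1-o(1)$ to $o(1)$ at $r\sim\Lambda$, whatever the weights, later layers, input and base-point.
2. We locate the threshold for attacks at a prescribed distance from the base-point. For a random two-layer network, rotations alone succeed up to $\Lambda/2$.
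3. If $r/\ell^2\to c\in(0,\infty)$, the probability that every ranking can be imposed tends to $\mathbb P(|Z|>\pi\sqrt c/2)$.

Section 2 defines the attack and reviews earlier work. Section 3 describes integrated gradients on an orbit. Section 4 measures the set of inputs with a given ranking, and Section 5 gives tools for deciding whether an orbit meets it. The thresholds are proved in Section 6, and Section 7 concludes.

## 2. Adversarial Attacks on Feature Rankings

**Definition 1.** A *ranking* is a permutation $\sigma$ of $[n]=\{1,\dots,n\}$. An input with attributions $A_1,\dots,A_n$ *imposes* $\sigma$ if
$$|A_{\sigma(1)}|>|A_{\sigma(2)}|>\dots>|A_{\sigma(n)}|.$$

Ghorbani et al. [4] disturb rankings by iterative optimisation, and Dombrowski et al. [5] optimise towards a target explanation. Neither these works nor [2, 3] determine which rankings are attainable.

The closest mathematical result is due to Kabluchko, Vysotsky and Zaporozhets [6]. They count the Weyl chambers met by a generic linear subspace. When both the signs and the order of absolute values are prescribed, the transition occurs at codimension $\frac12\ln n$. Their question is equivalent to asking whether the convex hull of a random walk contains the origin; see [7] for recent extensions.

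Our attacker is free to choose the signs, so a ranking is a union of $2^n$ chambers. The chamber count does not determine how many such unions are met.

We use the classical correspondence between concave majorants and cycles of permutations [8, 9]. Related calculations show that the unweighted monotone cone has statistical dimension asymptotic to $\ln n$ [10, 11]. In our problem, reciprocals of gradient coordinates act as heavy-tailed weights and produce two further logarithms.

## 3. Integrated Gradients on an Orbit

Let $F(x)=f(Wx+b)$ be the score being explained, with $f$ continuously differentiable. Let $\mathcal W$ be the row space of $W$, and let $r=\dim\mathcal W$. We use only that $\nabla F(x)$ lies in $\mathcal W$ and depends only on $Wx$, so back-propagated gradients of ReLU networks are also covered.

Fix an input $x$ and a base-point $x'$. Let $p$ be the orthogonal projection of $x-x'$ onto $\mathcal W$, and put
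$$q=\int_0^1\nabla F(x'+t(x-x'))\,dt\in\mathcal W.$$
The attribution in a unit direction $v$ is $\mathrm{IG}_v(x,x',F)=\langle q,v\rangle\langle x-x',v\rangle$. We assume throughout that $q\ne0$.

The attacks of [2] are translations by $\ker W$ and the maps $x\mapsto g^tx$, where $g$ belongs to $P_W=\{g\in\mathrm{GL}_n(\mathbb R):Wg^t=W\}$.

**Proposition 1.** *The orbit of $x$ under these attacks is $\mathcal O=x+\ker W$. Its orbit under $P_W\cap\mathrm O(n)$ consists of the points of $\mathcal O$ of norm $\|x\|$. If $x'+y\in\mathcal O$, then*
$$\mathrm{IG}_v(x'+y,x',F)=\langle q,v\rangle\langle y,v\rangle.$$

*Proof.* Every attack preserves $Wx$, and translations reach all of $\mathcal O$. The group $P_W\cap\mathrm O(n)$ fixes $\mathcal W$ pointwise and acts as the full orthogonal group on $\ker W$. Finally, the paths from $x'$ to the points of $\mathcal O$ all coincide after applying $W$, so they give the same $q$. ∎

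From now on, coordinates refer to a uniformly random orthonormal basis, and the attributions of $x'+y\in\mathcal O$ are $q_iy_i$. The network, input and base-point may depend arbitrarily on $n$, but are chosen before the basis. We write "w.h.p." for "with probability tending to one", and $\tilde O$ hides a fixed power of $\ell$.

Choose, also before the basis, orthonormal vectors $u_1=q/\|q\|,u_2,\dots,u_d$ in $\mathcal W$, with $d\le\ell^4$. Their coordinates form the rows of a matrix $U$. It has the law of the Gram–Schmidt orthonormalisation of a $d\times n$ standard Gaussian matrix $M$.

We may therefore write $M=TU$, where $T$ is lower triangular, with standard normal entries below the diagonal and $T_{jj}\sim\chi_{n-j+1}$. Hence w.h.p.
$$\|T/\sqrt n-\mathrm{Id}\|\le n^{-1/3},\qquad \max_{j,i}|M_{ji}|\le\ell. \tag{1}$$

Rescaling $q$ does not affect rankings, so we take $q$ to be the first row of $M$. The other rows form a matrix $G$, and $M_i$ denotes the $i$th column of $M$. For $w\in\mathbb R^d$ we write $w=(w_1,\bar w)$.

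## 4. The Cone of a Ranking

Let $C_\sigma$ be the set of unit vectors $y$ with
$$|q_{\sigma(1)}y_{\sigma(1)}|\ge\dots\ge|q_{\sigma(n)}y_{\sigma(n)}|,$$
and write $C$ when $\sigma$ is the identity. Let $\gamma\in\mathbb R^n$ be an independent standard Gaussian vector.

We treat two choices of weights together: $\omega_i=|\gamma_i|$ for all $i$, or $\omega_i=\sqrt{2/\pi}$ for all $i$. Put $X_i=\omega_i/|q_i|$ and $Y_i=q_i^{-2}$. For $B\subseteq[n]$, let $X_B$ and $Y_B$ be the sums over $B$. For nonempty $B$, define
$$\mu_B=X_B/Y_B,\qquad V_B=X_B^2/Y_B.$$

The least concave majorant of the points $(Y_{[k]},X_{[k]})$, $0\le k\le n$, divides $[n]$ into intervals, which we call *faces*. Their slopes $\mu_B$ are positive and decreasing. Write $\mu_i$ for the slope of the face containing $i$. Sums indexed by $B$ run over the faces.

**Proposition 2.** *We have*
$$\max_{y\in C}\sum_i\omega_i|y_i|=\Big(\sum_BV_B\Big)^{1/2}.$$
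*If $\phi(B)\ge0$ is a square-integrable function of the unordered collection $\{(q_i,\omega_i):i\in B\}$, then*
$$\mathbb E\sum_B\phi(B)=\sum_{k=1}^n\frac{\mathbb E\phi([k])}{k},\qquad
\operatorname{Var}\sum_B\phi(B)\le\sum_{k=1}^n\frac{\mathbb E\,\phi([k])^2}{k}. \tag{2}$$

*Proof.* For $y\in C$, the numbers $m_i=|q_iy_i|$ are nonincreasing and satisfy $\sum m_i^2Y_i=1$. Each partial sum of the $X_i$ is at most the corresponding partial sum of the $\mu_iY_i$. Summation by parts and Cauchy–Schwarz give
$$\sum_i m_iX_i\le\sum_i m_i\mu_iY_i\le\Big(\sum_BV_B\Big)^{1/2},$$
with equality when $m_i$ is proportional to $\mu_i$.

For (2) we recall the bijection of [8, 9]. Almost surely, distinct nonempty sets have distinct slopes. Given a permutation of the increments $(Y_i,X_i)$, list its cycles by decreasing slope. Start each cycle at the unique place from which its path stays below its chord. The cycles are then the faces of the resulting ordering, and reading faces as cycles inverts the construction.

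By exchangeability, the faces therefore group the data as do the cycles of an independent uniform permutation. The expected number of $k$-cycles is $1/k$. The expected number of ordered pairs of distinct cycles of lengths $k,k'$ is at most $1/(kk')$. Disjoint cycles carry independent data, and (2) follows. ∎

**Proposition 3.** *For either choice of weights, $\sum_BV_B=\Lambda+O_{\mathbb P}(\ell^{5/2})$. Consequently,*
$$\max_{y\in C}\langle\gamma,y\rangle=(1+o_{\mathbb P}(1))\sqrt\Lambda,$$
*and w.h.p. $\|y\|_1\le\ell^2$ for all $y\in C$.*

*Proof.* The law of $Z^{-2}$ is strictly stable of index $1/2$. Thus $Z_k:=k/\sqrt{Y_{[k]}}$ has the law of $|Z|$.

Consider the truncated sum
$$\sum_{i\le k}\frac{X_i}{k}\,\mathbf 1\{|q_i|\ge1/k\}.$$
Both $\mathbb E\omega_i$ and the density of $|q_i|$ at zero equal $\sqrt{2/\pi}$, so its mean is $\frac2\pi\ln k+O(1)$. For each fixed $j\ge2$, the $j$th moments of its independent summands add up to $O(1)$. Each of its central moments is therefore bounded in $k$.

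By Cauchy–Schwarz, the omitted terms contribute at most
$$\Big(\sum_{i\le k}\omega_i^2\,\mathbf 1\{|q_i|<1/k\}\Big)^{1/2}$$
to $X_{[k]}/\sqrt{Y_{[k]}}$. This quantity also has bounded moments. Hence
$$\sqrt{V_{[k]}}=\frac2\pi Z_k\ln k+E_k,\qquad \sup_k\mathbb E E_k^4<\infty. \tag{3}$$

By (2), the mean of $\sum_BV_B$ is
$$\sum_{k\le n}\frac{(4/\pi^2)\ln^2k+O(1+\ln k)}{k}=\Lambda+O(\ell^2),$$
and its variance is $O(\ell^5)$. The two consequences follow from Proposition 2, since $C$ is invariant under changes of sign. ∎

The attack needs a near-maximiser with many small coordinates whose signs can be adjusted.

**Proposition 4.** *Fix $0<\delta<1/10$. There is $c>0$ such that w.h.p. one can choose, using only $q$, a unit vector $a$ with positive entries and disjoint sets $K,L\subseteq[n]$ satisfying:*

1. $n^{-c}\ge|q_1|a_1>\dots>|q_n|a_n$;
2. $\|a\|_1\le\ell^2$, *and* $a_i\le n^{-c}$ *for* $i\in K\cup L$;
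3. $\sum_K|q_i|a_i\ge c\sqrt\ell$ *and* $\sqrt{2/\pi}\sum_La_i\ge(1-2\delta)\sqrt\Lambda$.

*Proof.* Use the constant weights. Call a set $B$ of size $k$ *good* if $k\ge n^\delta$ and $\mu_B\le k^{\delta/2-1}$. For good $B$, put
$$L(B)=\{i\in B:k^{\delta-1}\le|q_i|<1\},\qquad K(B)=\{i\in B:|q_i|\ge1\}.$$
Otherwise let both sets be empty. Let $L$ and $K$ be their unions over the faces. Define
$$\phi(B)=\mu_BX_{L(B)},\qquad \psi(B)=\mu_B|K(B)|.$$

By (3),
$$k\mu_{[k]}=Z_k\sqrt{V_{[k]}}=\tfrac2\pi Z_k^2\ln k+O_{\mathbb P}(1),$$
so $[k]$ is good w.h.p. when $k\ge n^\delta$. Chebyshev's inequality then gives $X_{L([k])}/k=(1-\delta)\frac2\pi\ln k+O_{\mathbb P}(1)$. Thus, along any sequence with $n^\delta\le k\le n$, we have the limits in distribution
$$\frac{\phi([k])}{\ln^2k}\to(1-\delta)\frac4{\pi^2}Z^2,\qquad
\frac{\psi([k])}{\ln k}\to\frac2\pi\,\mathbb P(|Z|\ge1)\,Z^2.$$
Both ratios are bounded in $L^2$ by (3), since $\phi([k])\le V_{[k]}$ and $\psi([k])\le k\mu_{[k]}$. Their means therefore converge too. By (2), for some $c_1>0$,
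$$\sum_B\phi(B)=\big((1-\delta)(1-\delta^3)+o_{\mathbb P}(1)\big)\Lambda,\qquad
\sum_B\psi(B)=(c_1+o_{\mathbb P}(1))\ell^2. \tag{4}$$

Set
$$a_i^0=\frac{(1-i/n^2)\min(\mu_i,n^{-\delta/2})}{|q_i|},\qquad a=\frac{a^0}{\|a^0\|}.$$
On good faces the minimum equals $\mu_i$. Hence w.h.p.
$$1\le(1-o(1))\sum_B\phi(B)\le\|a^0\|^2\le\sum_BV_B=(1+o(1))\Lambda.$$
Property 1 follows. In particular $a\in C$, so $\|a\|_1\le\ell^2$. On $K(B)\cup L(B)$ we have $a_i\le|B|^{-\delta/2}\le n^{-\delta^2/2}$, which gives property 2. Property 3 follows from (4), because $(1-\delta)(1-\delta^3)>1-2\delta$. ∎

## 5. Intersecting a Cone with an Orbit

The *zonotope* generated by vectors $w_i\in\mathbb R^d$ is $\{\sum t_iw_i:|t_i|\le1\}$. Its support function is $v\mapsto\sum|\langle v,w_i\rangle|$.

We will use a standard rounding argument: each point of the zonotope lies within $d\max_i\|w_i\|$ of some sum $\sum\pm w_i$. Indeed, a vertex of the polytope of coefficients representing that point has at most $d$ coordinates outside $\{-1,1\}$, and we round those.

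**Proposition 5.** *Let $a\in[0,\infty)^n$ and the disjoint sets $K,L$ depend only on $q$. There is a random $\Delta\ge0$ with*
$$\mathbb E[\Delta\mid q]\le4\Big(\sum_{K\cup L}a_i^2(q_i^2+d)\Big)^{1/2}$$
*such that the zonotope generated by $a_iM_i$, $i\in K\cup L$, contains every $w$ satisfying*
$$|w_1|\le\sum_K|q_i|a_i-\Delta,\qquad \|\bar w\|\le\sqrt{2/\pi}\sum_La_i-\Delta.$$

*Proof.* Condition on $q$. Let $h$ be the support function, and put $\Delta=\max_{\|v\|=1}|h(v)-\mathbb Eh(v)|$. Symmetrisation and contraction [12] give
$$\mathbb E\Delta\le4\,\mathbb E\Big\|\sum_{K\cup L}s_ia_iM_i\Big\|$$
for independent random signs $s_i$. Cauchy–Schwarz yields the stated bound.

The variable $\langle v,M_i\rangle$ is normal with mean $v_1q_i$ and variance $\|\bar v\|^2$. Its expected absolute value is at least both $|v_1q_i|$ and $\sqrt{2/\pi}\|\bar v\|$. Use the first bound on $K$ and the second on $L$. For unit $v$ we have $|v_1|+\|\bar v\|\ge1$, so
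$$h(v)\ge|v_1||w_1|+\|\bar v\|\|\bar w\|\ge\langle v,w\rangle.$$
Therefore $w$ lies in the zonotope. ∎

For the converse we use Gordon's theorem [13], in the form of [14, Theorem II.1(i)]. Let $y$ and $v$ range over compact sets of unit vectors, let $\chi$ be continuous, and let $G,z,\gamma$ have independent standard normal entries. Then
$$\mathbb P\Big(\min_y\max_v\big[\langle v,Gy\rangle+\chi(y,v)\big]<t\Big)
\le2\,\mathbb P\Big(\min_y\max_v\big[\langle z,v\rangle+\langle\gamma,y\rangle+\chi(y,v)\big]\le t\Big). \tag{5}$$

Below, "w.h.p. on $\mathcal A$" means on the event $\mathcal A$ outside a set of probability $o(1)$.

**Proposition 6.** *Let the ranking $\sigma$ and the event $\mathcal A$ depend only on $q$. Let $d\ge2$, let $\bar\zeta\in\mathbb R^{d-1}$ be deterministic, and suppose $\rho:=(d+\|\bar\zeta\|^2)^{1/2}\to\infty$. Assume that for some fixed $\eta>0$, w.h.p. on $\mathcal A$,*
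$$\|y\|_1\le\ell^2\quad\text{and}\quad\langle\gamma,y\rangle\le(1-\eta)\rho\qquad\text{for all }y\in C_\sigma.$$
*Then, w.h.p. on $\mathcal A$, no $y\in C_\sigma$ and $\lambda\ge1$ satisfy $\sqrt n\,\overline{Uy}=\lambda\bar\zeta$.*

*Proof.* By (1) and the bound on $\|y\|_1$, we have $\|My\|\le\ell^5$ on $C_\sigma$. Hence $\sqrt n\,Uy=My+o(1)$ uniformly on that set.

Let $v$ range over the unit vectors with $\langle v,\bar\zeta\rangle\le0$. A solution would give
$$\min_{y\in C_\sigma}\max_v\langle v,Gy-\bar\zeta\rangle<1.$$
Apply (5) conditionally on $q$, with $t=1$. Since $C_\sigma=-C_\sigma$, the min–max on its right side equals
$$\max_v\langle v,z-\bar\zeta\rangle-\max_{y\in C_\sigma}\langle\gamma,y\rangle.$$
Let $z^\perp$ be the component of $z$ orthogonal to $\bar\zeta$. Taking $v$ in the direction of $z^\perp-\bar\zeta$ shows that the first maximum is at least $\rho-O_{\mathbb P}(1)$. The difference therefore exceeds $1$ w.h.p. on $\mathcal A$. Integrating (5) over $\mathcal A$ finishes the proof. ∎

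## 6. Thresholds for Algebraic Attacks

We begin with attacks at distance $R>0$ from the base-point. Define
$$\tau=\frac{\sqrt n\,\|p\|}{R},\qquad
\tau_1=\frac{\sqrt n\,|\langle q,x-x'\rangle|}{R\,\|q\|}\le\tau.$$
These numbers do not depend on the basis.

**Theorem 1.** *Fix $0<\eta<1$ and suppose $\tau_1=o(\sqrt\ell)$.*

1. *If $r+\tau^2\le(1-\eta)\Lambda$, then w.h.p. the points of $\mathcal O$ at distance exactly $R$ from $x'$ impose a proportion $1-o(1)$ of all rankings.*
2. *If $r+\tau^2\ge(1+\eta)\Lambda$, then w.h.p. the points of $\mathcal O$ at distance at most $R$ from $x'$ impose a proportion $o(1)$.*

*Proof.* Permuting the basis preserves its law. By Markov's inequality, it suffices to show that the identity ranking is imposed with probability tending to one in part 1, and to zero in part 2.

Take $d=\min(r,\lceil2\Lambda\rceil)$ and choose the frame $u_1,\dots,u_d$ so that its span contains $p$. The vector $\zeta=\sqrt n\,Up/R$ is deterministic, with $\|\zeta\|=\tau$ and $|\zeta_1|=\tau_1$.

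*Part 2.* The hypotheses force $d\ge2$ and $d+\|\bar\zeta\|^2\ge(1+\eta-o(1))\Lambda$. An attack $x'+R'y$ with $y\in C$ and $0<R'\le R$ would satisfy $\sqrt n\,Uy=(R/R')\zeta$. Propositions 3 and 6 exclude this w.h.p.

*Part 1.* Here $d=r$, so $x'+Ry\in\mathcal O$ exactly when
$$My=\zeta^*:=T\zeta/\sqrt n. \tag{6}$$
By (1), $\zeta^*=\zeta+o(1)$. We construct a unit solution with $|q_iy_i|$ strictly decreasing.

*Choosing the magnitudes.* Fix $0<\delta<1/10$ with $(1-2\delta)^2>1-\eta$. Apply Proposition 4 to the coordinates $i>r+1$, decreasing $c$ to account for the omitted coordinates. Put $\theta=n^{-c/2}$ and
$$y_i=\frac{(r+2-i)\theta}{q_i},\qquad 1\le i\le r+1.$$
We call these coordinates the *head*. W.h.p. each has $|q_i|\ge\ell^{-4}$, so the head has norm $\tilde O(\theta)$.

The remaining coordinates will be $y_i=\pm a_i$. Shrink $a$ by a factor $1-o(1)$ so that $\|y\|^2=1-\theta^{5/2}$. The attributions in the head are $(r+1)\theta,\dots,2\theta,\theta$. The others decrease strictly in absolute value and are at most $\theta^2$.

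*Choosing the signs.* Let $H$ consist of the indices outside the head and outside $K\cup L$. Choose signs so that the numbers $q_iy_i$ alternate along $H$. Then $|\sum_Hq_iy_i|\le\theta^2$. Given $q$, the vector $\sum_Hy_i\bar M_i$ is centred Gaussian with covariance at most $\mathrm{Id}$. Therefore
$$w=\zeta^*-\sum_{i\notin K\cup L}y_iM_i$$
satisfies, w.h.p.,
$$|w_1|=o(\sqrt\ell),\qquad \|\bar w\|^2\le r+\tau^2+o(\Lambda).$$

Since $\sum_{K\cup L}a_i^2\le\theta^2\ell^2$, Proposition 5 applies with $\Delta=o_{\mathbb P}(1)$. By property 3 of Proposition 4, its zonotope contains $w$ w.h.p. Rounding gives signs on $K\cup L$ for which
$$\|My-\zeta^*\|=\tilde O(\theta^2).$$

*Making the solution exact.* The distance from each of $M_1,\dots,M_r$ to the span of the other $r-1$ has the law of $|Z|$. W.h.p. all these distances exceed $\ell^{-4}$, so the inverse of $(M_1,\dots,M_r)$ has norm $\tilde O(1)$. We can thus achieve (6) by changing the head by $\tilde O(\theta^2)$. This changes $\|y\|^2$ by $\tilde O(\theta^3)$, leaving
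$$1-2\theta^{5/2}\le\|y\|^2<1.$$

The head has $r+1$ coordinates, so it supports a unit vector $e\in\ker M$. Choose its sign so that $\langle e,y\rangle\ge0$. Then $\|y+te\|=1$ for some $0\le t\le2\theta^{5/4}$.

Together, the two corrections move the attributions in the head by $o(\theta)$ and leave the others fixed. The ranking is preserved. ∎

The construction requires only a concave majorant, one linear programme and linear algebra. Removing the restriction on distance gives our main result.

**Theorem 2.** *Fix $0<\eta<1$. For arbitrary networks, inputs and base-points with $q\ne0$, the proportion of rankings imposed by points of $\mathcal O$ tends in probability to*
$$\begin{cases}
1&\text{if } r\le(1-\eta)\dfrac{4}{3\pi^2}\ln^3n,\\[2mm]
0&\text{if } r\ge(1+\eta)\dfrac{4}{3\pi^2}\ln^3n.
\end{cases}$$

*Proof.* In the first case, choose $R$ so large that $\tau\le1$, and apply Theorem 1 with $\eta/2$.

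In the second, take $d=\min(r-1,\lceil2\Lambda\rceil)$ and choose $u_2,\dots,u_d$ orthogonal to both $q$ and $p$. Then $\overline{U(\tilde x-x')}=0$ for every $\tilde x\in\mathcal O$. Propositions 3 and 6, with $\bar\zeta=0$, exclude the identity ranking w.h.p. Markov's inequality finishes the proof as before. ∎

Imposing every ranking is harder. The obstruction is the ranking that puts the features with the smallest gradients first.

**Theorem 3.** *If $r/\ln^2n\to c\in(0,\infty)$, then*
$$\mathbb P(\text{every ranking is imposed by a point of }\mathcal O)\longrightarrow\mathbb P\big(|Z|>\pi\sqrt c/2\big).$$

*Proof.* Put $\beta=\frac2\pi Z_n\ell$, with $Z_n$ as in (3), and fix $0<\delta<1/10$. We prove failure w.h.p. on $\{\beta\le(1-2\delta)\sqrt r\}$ and success w.h.p. on $\{\sqrt r\le(1-2\delta)\beta\}$. Since $Z_n$ has the law of $|Z|$, letting $\delta\to0$ gives the result.

*Failure.* Let $\sigma$ list the features by increasing $|q_i|$, and let $J$ contain the first $\lfloor\ell\rfloor$ of them. The expected number of indices with $|q_i|<\sqrt\ell/n$ is $O(\sqrt\ell)$, so w.h.p. they all belong to $J$. The indices with $|q_i|\ge\sqrt\ell/n$ contribute $O(n^2/\sqrt\ell)$ in expectation to $Y_{[n]}=n^2/Z_n^2$. Hence $Y_J/Y_{[n]}\to1$ in probability.

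If $y\in C_\sigma$ and $i\notin J$, then $|q_iy_i|^2Y_J\le\sum_Jy_j^2\le1$. By (3), for either choice of weights,
$$\sum_i\omega_i|y_i|\le\Big(\sum_J\omega_i^2\Big)^{1/2}+\frac{X_{[n]}}{\sqrt{Y_J}}=\beta+o_{\mathbb P}(\ell).$$
Take $d=r-1$ and $u_2,\dots,u_d$ orthogonal to $q$ and $p$. Proposition 6, with $\bar\zeta=0$, excludes $\sigma$.

*Success.* Take $d=r$, and choose $R$ so that $\tau\le1$. We need a solution of (6), of any norm, for each ranking.

Put $a_i=1/|q_i|$. Divide the indices into sets $H,L,K,D$ according as $|q_i|$ lies in
$$(0,n^{\delta-1}),\qquad[n^{\delta-1},1),\qquad[1,2),\qquad[2,\infty).$$
By (3) and Chebyshev's inequality, w.h.p. $|H|=o(n)$, $|K|,|D|\ge n/25$, and $\sum_i a_i=\tilde O(n)$. Also w.h.p.,
$$\sqrt{2/\pi}\sum_La_i=(1-\delta+o(1))\frac2\pi n\ell,\qquad
\Big\|\sum_Ha_i\bar M_i\Big\|\le(1+o(1))\frac{n\sqrt r}{Z_n}.$$
The last bound holds because, given $q$, the vector is centred Gaussian with covariance at most $Y_{[n]}\mathrm{Id}$.

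Two properties now hold w.h.p. on our event.

(a) *The zonotope generated by $a_iM_i$, $i\in K\cup L$, contains the ball of radius $n/30$ about $-\sum_Ha_iM_i$.* Indeed, $\sum_{K\cup L}a_i^2=\tilde O(n^{2-\delta})$, so $\Delta=o_{\mathbb P}(n)$ in Proposition 5. The first coordinate of the centre has absolute value at most $|H|$, and $n\sqrt r/Z_n\le(1-2\delta)\frac2\pi n\ell$.

(b) *For every $D'\subseteq D$ of size at least $\lfloor|D|/(r+1)\rfloor$, the zonotope generated by $a_iM_i$, $i\in D'$, contains the ball of radius $n\ell^{-7}$ about zero.* Half-spaces in $\mathbb R^r$ have VC dimension $r+1$. By the Vapnik–Chervonenkis inequality [15], w.h.p. the proportion of columns in every half-space is within $n^{-1/3}$ of its Gaussian measure. For every unit $v$, at most $2n\ell^{-3}=o(|D'|)$ columns therefore satisfy $|\langle v,M_i\rangle|\le\ell^{-3}$. Since $a_i\ge1/\ell$, the support function at $v$ is at least $|D'|\ell^{-4}/2\ge n\ell^{-7}$.

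The rest of the argument is deterministic. Given any ranking, cut it into consecutive blocks $I_1,\dots,I_{r+1}$, each containing at least $\lfloor|D|/(r+1)\rfloor$ elements of $D$. Put $\theta=n^{-\delta/4}$. Choose $m_i\in[1,1+\theta]$ strictly decreasing along the ranking, with a drop of at least $\theta/(2r)$ between blocks.

We take $y_i=\pm m_ia_i$, with positive signs on $H$. The factors $m_i$ only enlarge the zonotopes in (a) and (b), and they move the sum over $H$ by $\tilde O(\theta n)=o(n)$. By (a) and rounding, there are signs on $K\cup L$ such that
$$\Big\|\sum_{i\notin D}y_iM_i-\zeta^*\Big\|=\tilde O(n^{1-\delta})=\tilde O(\theta^4n).$$

Let $N$ be the square matrix with columns $\sum_{i\in I_j\setminus D}y_iM_i$, $j\le r$. Write its polar decomposition as $N=QS$, with $Q$ orthogonal and $S$ positive semidefinite. All singular values of $N+\theta nQ$ are at least $\theta n$.

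By (b) and rounding, choose signs on $I_j\cap D$ whose contribution to $My$ is within $\tilde O(1)$ of the $j$th column of $\theta nQ$, for each $j\le r$. On $I_{r+1}\cap D$, approximate minus the sum of these columns in the same way.

We still have $\|My-\zeta^*\|=\tilde O(\theta^4n)$. Moreover, the block sums $\sum_{i\in I_j}y_iM_i$, $j\le r$, now form a matrix with smallest singular value at least $\theta n/2$. Multiplying $y$ on these blocks by suitable factors $1+\tilde O(\theta^3)$ makes (6) exact. This preserves the order within each block, and is too small to close the gaps between blocks. ∎

**Remark 1.** A typical ranking cannot be imposed by a small algebraic attack. W.h.p. $\|x-x'\|_\infty\le\ell\|x-x'\|/\sqrt n$. By the bound on $\|y\|_1$ in Proposition 3, every vector of $C$ is then nearly orthogonal to $x-x'$. Thus, for a fixed ranking, w.h.p. every $\tilde x\in\mathcal O$ imposing it satisfies
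$$\|\tilde x-x\|^2=(1+o(1))\big(\|\tilde x-x'\|^2+\|x-x'\|^2\big).$$

**Example 1.** Let $W$ be an $r\times n$ matrix with independent $\mathcal N(0,1/n)$ entries, where $r<n$. Let $x$ be an independent standard Gaussian input, and let $x'=0$. The joint law of $(W,x)$ is rotation invariant. Theorems 2 and 3 therefore hold in the standard basis, for any fixed $f$ and $b$ such that $q\ne0$ almost surely.

**Example 2.** In the same setting, take
$$F(x)=\sum_js_j\tanh\big((Wx)_j+b_j\big)$$
with independent random signs $s_j$. By Theorem 2 we need only consider $r\le2\Lambda$.

Here $q=W^th$, where $h_j=s_j\int_0^1\tanh'(t(Wx)_j+b_j)\,dt$, and $\|q\|=(1+o_{\mathbb P}(1))\|h\|$. Taking the second moment over the signs gives
$$\frac{|\langle q,x\rangle|}{\|h\|}=O_{\mathbb P}\Big(\max_j|(Wx)_j|\Big)=O_{\mathbb P}\big(\sqrt{\ln\ell}\big).$$
Also $n\|p\|^2/\|x\|^2=r+O_{\mathbb P}(\sqrt r)$.

For $R=\lambda\|x\|$ with fixed $\lambda>0$, Theorem 1 thus applies with $\tau^2=r/\lambda^2+o_{\mathbb P}(\Lambda)$. The critical rank is $\Lambda\lambda^2/(1+\lambda^2)$. Together with Proposition 1 and Remark 1, this gives the following thresholds for imposing almost every ranking.

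| Permitted attacks | Critical rank |
|---|---|
| The whole orbit | $\Lambda$ |
| The orthogonal symmetries $P_W\cap\mathrm O(n)$ | $\Lambda/2$ |
| The orbit within distance $t\lVert x\rVert$ of $x$, for fixed $t>1$ | $(1-t^{-2})\Lambda$ |

## 7. Conclusions and Future Work

We determined when first-layer symmetries let an attacker dictate the ranking reported by integrated gradients. A typical ranking can be imposed up to rank $\frac{4}{3\pi^2}\ln^3n$. All rankings can be imposed up to a random multiple of $\ln^2n$.

These results are asymptotic, allow inputs anywhere in $\mathbb R^n$, and require a random basis or a rotation-invariant model. The thresholds for trained networks in the pixel basis remain open, as do those for bounded inputs and for rankings of only the top $k$ features.
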